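\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\renewcommand{\H}{\mathcal H}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M^{\mathrm{AG}}_{\mathcal H}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\eps}{\varepsilon}

\title{Sample Complexity of Agnostic Multiclass Classification:\\ A Short Proof Without Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

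\begin{document}
\maketitle

\begin{abstract}
Cohen, Erez, Hanneke, Koren, Mansour, Moran and Zhang (2025) proved that the sample complexity of agnostic multiclass learning is $d_N/\eps^2+d/\eps$ up to logarithmic factors. Here $d_N$ is the Natarajan dimension, and $d$ is the number of examples needed for constant error in the realizable case. Their proof uses one-inclusion graphs, two boosted sample compression schemes, and a list sampled from multiplicative weights with adaptive rewards.

We give a short proof that consists of two counting arguments and a standard confidence amplification. The only outside result used for the upper bound is the Azuma--Hoeffding inequality. The main new step builds the list of candidate labels directly from a weak learner, by a majority vote over orderings of the sample. The proof also gives the sharper bound
\[
O\left(\frac{d_N\log^2(1/\eps)+\log(1/\delta)}{\eps^2}+\frac d\eps\right),
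\]
which is linear in both dimensions and has no logarithm in the second term. The lower bound $\Omega(d/\eps)$ follows from a direct reduction.
\end{abstract}

\section{Introduction}

When the set of labels is very large, a learner has two jobs. It must find out which labels are plausible for an instance, and it must choose among them. Binary classification has only the second job, and there the VC dimension determines both the realizable and the agnostic sample complexity.

For boundedly many labels, the dimension $d_N$ of Natarajan \cite{Nat89} plays the role of the VC dimension. For unboundedly many labels it does not. Daniely and Shalev-Shwartz \cite{DS14} defined a larger parameter $d_{DS}$ whose finiteness is necessary for learning. Brukhim et al.\ \cite{BCD22} proved that it is also sufficient, and found unlearnable classes with $d_N=1$. Cohen et al.\ \cite{CEH25} then showed that each job has its own price in the agnostic setting. Finding the labels costs about as much as realizable learning, and choosing among them costs about $d_N/\eps^2$ examples. Their argument passes through much of the machinery of multiclass learning, which prompts a question:
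\begin{center}
\emph{Can the two-term bound be derived directly from the definitions of its two parameters?}
\end{center}

\paragraph{Main Result.}
We give such a derivation. Let $d$ be the \emph{realizable dimension} of \cite{CEH25}, the least sample size at which expected error $1/(9e)$ is attainable in the realizable case.

\begin{theorem}[Main, informal]
The agnostic sample complexity of a class $\H$ is
\[
\M(\eps,\delta)=\widetilde\Theta\left(\frac{d_N+\log(1/\delta)}{\eps^2}+\frac d\eps\right).
\]
The only hidden nonconstant factor is a $\log^2(1/\eps)$ that multiplies $d_N$ in the upper bound.
\end{theorem}

The formal version is Theorem~\ref{thm:main}. It implies \cite[Theorem 3.1]{CEH25}, where $d_N$ and $d$ carry the factors $\log^3(d_N/\eps)$ and $\log^2(d/\eps)$ respectively.

\subsection{Technical Overview}

We keep the division of labor from \cite{CEH25}, which extends the realizable scheme of \cite{BCD22}. Fix a comparator $h\in\H$.

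\begin{description}
\item[Subproblem 1: Learning a list.] From $O(d/\eps)$ examples, find sets $\mu(x)$ of $O(1/\eps^2)$ labels such that $\P(h(X)=Y\notin\mu(X))\le\eps$.
\item[Subproblem 2: Learning a classifier from the list.] From $O(d_N\log^2(1/\eps)/\eps^2)$ further examples, find $g$ such that $\P(g(X)=Y)\ge\P(h(X)=Y\in\mu(X))-\eps$.
\end{description}

Together these give excess error $2\eps$. We solve both subproblems on average, in the leave-one-out sense, and pass to high probability only once, at the end.

\paragraph{Learning a list.}
Read the sample in order, and treat the weak learner trained on any $d$ past examples as an expert. List the labels that receive a noticeable share of the weighted vote. Whenever the true label is missed, raise the weights of the experts that voted for it. These experts hold little weight, so the total weight grows slowly. It follows that no expert is right on more than $2d$ missed examples.

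We would like to conclude that $h$ is also right on few missed examples, because an expert trained on the first $d$ of them should predict most of the others. The obstacle is that the set of misses depends on the order, so its first elements are not a random sample of it. We remove this dependence by keeping the labels that are listed under \emph{most} orderings. The examples that $h$ gets right and that are still missed then form a fixed set $B$. In a random order, the first elements of $B$ are a random sample of $B$, and one application of the weak learning guarantee gives $|B|\le7d$.

\paragraph{Learning a classifier from the list.}
Count the Natarajan cubes with listed labels that the version space shatters. Predicting the label that preserves the most cubes halves this count at each relevant mistake. An expert therefore needs to know only a few rounds in which to update, and we take a weighted vote over all choices of these rounds.

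\medskip
The table shows what these arguments replace.
\begin{center}
\small
\begin{tabular}{@{}p{3.4cm}p{7.2cm}p{4.4cm}@{}}
\toprule
Task & Proof in \cite{CEH25} & This proof\\
\midrule
Use the weak learner & Derandomize by one-inclusion graphs, boost to a compression scheme, build a finite cover & Run it unchanged\\[2pt]
Learn the list & Regret bound with adaptive rewards, three martingale bounds & Count the misses\\[2pt]
Learn from the list & One-inclusion bound for partial classes, second boosting, agnostic compression bound & Count the cubes\\[2pt]
Obtain confidence & Separately in each of three stages & Once, by Azuma--Hoeffding\\[2pt]
Prove $\Omega(d/\eps)$ & Hard distribution from a dense one-inclusion graph & Direct reduction\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Connections to other recent results}

Building on \cite{HMMS26}, Pabbaraju \cite{Pab26} proved that $d=\Theta(d_{DS})$ and substituted this into the theorem of Cohen et al. The three-stage reduction of \cite{CEH25} was adapted to optimistic rates by Li et al.\ \cite{LHJG26} and to online learning with a preview by Livni and Singla \cite{LS26}. Dewasurendra \cite{Dew26} proved a transductive version of the theorem, up to logarithmic factors, using compression and a randomly reserved block. Our Proposition~\ref{prop:base} is a guarantee of the same kind. For binary partial classes, which are closely related to Subproblem~2, Zou \cite{Zou26} removed all logarithms by chaining. We do not remove our remaining factor $\log^2(1/\eps)$.

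Several of our ingredients have earlier sources.
\begin{itemize}
\item Building a list by multiplicative weights over outputs of a realizable learner is the idea of \cite{CEH25}. Thresholding weights and promoting them only after a miss comes from Littlestone's Winnow \cite{Lit88}; see also \cite{CM24}.
\item Section~\ref{sec:classifier} adapts the disambiguation argument of Alon et al.\ \cite{AHHM21}, which rests on Pajor's count of shattered sets \cite{Paj85}, to Natarajan cubes. Experts indexed by their update rounds come from \cite{BPS09,HMR23}.
\item Random insertion is a form of the leave-one-out conversion of \cite{HW95}. The confidence amplification is the two-martingale argument of Aden-Ali et al.\ \cite{ACSZ23}, in the agnostic form of Dughmi, Kalayci and York \cite{DKY25}.
\item The lower bound uses the heavy-point device of \cite{EHKV89}.
\end{itemize}
We prove each of these in the form we need. To our knowledge, the new parts are Theorem~\ref{thm:list} and its proof, the resulting route around compression, and the sharper bound.

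\subsection{Organization}

Section~\ref{sec:prelim} gives the definitions and basic tools. Section~\ref{sec:main} states the theorem and proves the upper bound. Appendix~\ref{sec:lb} proves the lower bound.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Let $\Z=\X\times\Y$, where the label set $\Y$ may be infinite, and let $\H\subseteq\Y^\X$. Examples are written $z_i=(x_i,y_i)$, and $S_{-i}$ is the sequence $S$ without its $i$th entry. A random sequence is \emph{exchangeable} if permuting it does not change its law. A \emph{menu of size $K$} assigns to each $x\in\X$ a set $\mu(x)$ of at most $K$ labels. Logarithms are natural, and inside asymptotic notation they are taken to be at least $1$. As is customary, we assume that all maps are measurable.

\subsection{Multiclass PAC learning}

A \emph{learner} is a possibly randomized map from finite sequences of examples to classifiers in $\Y^\X$. The error of $g$ under a distribution $P$ on $\Z$ is $\er_P(g)=P\{(x,y):g(x)\ne y\}$. We call $P$ \emph{realizable} if $\inf_{h\in\H}\er_P(h)=0$.

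\begin{definition}[Agnostic sample complexity]
$\M(\eps,\delta)$ is the least $M\ge1$ for which some learner, given $M$ or more i.i.d.\ examples from any $P$, outputs with probability at least $1-\delta$ a classifier of error at most $\inf_{h\in\H}\er_P(h)+\eps$.
\end{definition}

\subsection{Dimensions of hypothesis classes}

\begin{definition}[Natarajan dimension \cite{Nat89}]
$d_N$ is the largest $k$ for which there are $x_1,\dots,x_k\in\X$ and two-element sets $E_1,\dots,E_k\subseteq\Y$ with $E_1\times\dots\times E_k\subseteq\{(h(x_1),\dots,h(x_k)):h\in\H\}$.
\end{definition}

\begin{definition}[Realizable dimension \cite{CEH25}]
$d$ is the least positive integer for which some learner $\A$ satisfies
\begin{equation}\label{eq:weak}
\E_{S\sim Q^d,\,\A}\bigl[\er_Q(\A(S))\bigr]\le\frac1{9e}\qquad\text{for every realizable }Q.
\end{equation}
We fix such an $\A$ and call it the \emph{weak learner}.
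\end{definition}

The DS dimension $d_{DS}$ is defined like $d_N$, with the product replaced by any finite nonempty subset of $\Y^k$ in which each vector has, for each $i$, a neighbor differing from it exactly in coordinate $i$. It plays no part in our proofs. To restate the result in its terms, we quote the same earlier bounds as \cite{CEH25} (see \cite{DS14,BCD22} and \cite[Theorem 1.9]{HMZ24}):
\begin{equation}\label{eq:ds}
\Omega(d_{DS})\le d\le O\bigl(d_{DS}^{3/2}\log^2d_{DS}\bigr).
\end{equation}

\subsection{Online procedures}

An \emph{online procedure} reads $n$ examples in $n$ rounds. Its output in round $t$ is a label or a set of labels. This output may depend on internal randomness, on \emph{all} the instances $x_1,\dots,x_n$, and on the earlier labels $y_1,\dots,y_{t-1}$.

\begin{definition}[Random insertion]
To \emph{insert} an instance $x$ into $S\in\Z^{n-1}$, arrange $x$ and the entries of $S$ in a uniformly random order. Run the procedure up to the round of $x$, and return the output of that round. No label for $x$ is needed.
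\end{definition}

The definition gives the following fact for every $S\in\Z^n$ and $i\in[n]$.
\begin{itemize}
\item[$(*)$] The result of inserting $x_i$ into $S_{-i}$ has the same law as the output in the round of $z_i$ when the procedure reads all of $S$ in a uniformly random order.
\end{itemize}

Both of our procedures keep weights on $N$ \emph{experts}, each with initial weight $1$ \cite{LW94}. In every round each expert votes for one label or abstains. Let $p_t(y)$ be the fraction of the total weight that votes for $y$ in round $t$. An expert is \emph{right} if it votes for $y_t$. To \emph{promote at rate $\beta>0$} is to multiply the weights of the right experts by $1+\beta$ at the end of the round.

\begin{lemma}\label{lem:weights}
Let $R$ be the set of rounds in which we promote. If an expert is right in $k$ of these rounds, then
\[
k\log(1+\beta)\le\log N+\beta\sum_{t\in R}p_t(y_t).
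\]
\end{lemma}
\begin{proof}
Its final weight $(1+\beta)^k$ is at most the final total weight $N\prod_{t\in R}(1+\beta p_t(y_t))$. Take logarithms and use $\log(1+u)\le u$.
\end{proof}

We also use the estimate $\sum_{j\le k}\binom Mj\le(eM/k)^k$ for $1\le k\le M$, and the Azuma--Hoeffding inequality \cite[Lemma A.7]{CL06}. The latter says that if $\xi_1,\dots,\xi_T\in[-1,1]$ are adapted to a filtration $(\F_t)$ and $\Delta=\frac1T\sum_t(\xi_t-\E[\xi_t\mid\F_{t-1}])$, then for $\alpha>0$ each of the events $\Delta>\alpha$ and $\Delta<-\alpha$ has probability at most $e^{-T\alpha^2/2}$.

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\H$ have finite Natarajan dimension $d_N\ge1$ and finite realizable dimension $d$. Then
\[
\Omega\left(\frac{d_N+\log(1/\delta)}{\eps^2}+\frac d\eps\right)
\le\M(\eps,\delta)\le
O\left(\frac{d_N\log^2(1/\eps)+\log(1/\delta)}{\eps^2}+\frac d\eps\right).
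\]
The upper bound holds for all $\eps,\delta\in(0,1)$. As in \cite{CEH25}, the lower bound holds for $\eps$ and $\delta$ below a universal constant.
\end{theorem}

The statements about $d_{DS}$ in \cite[Theorem 3.1]{CEH25} follow by substituting \eqref{eq:ds}. Since $d=\Theta(d_{DS})$ by \cite{Pab26}, both bounds in fact hold with $d_{DS}$ in place of $d$.

\subsection{Learning a list}\label{sec:list}

Fix an integer $q\ge7$ and let $n=qd$.

\begin{algo}[Online lists]\label{alg:list}
There is one expert for each multiset $U$ of $d$ rounds from $[n]$. It abstains up to and including round $\max U$. Afterwards it votes according to the classifier $f_U$, obtained by running $\A$ on the $d$ examples indexed by $U$, shuffled uniformly and with fresh randomness. In round $t$:
\begin{enumerate}
\item Output the list $L_t=\{y:p_t(y)\ge1/q^2\}$.
\item If $y_t\notin L_t$, call the example \emph{missed} and promote at rate $q$.
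\end{enumerate}
\end{algo}

For $S\in\Z^{n-1}$, let $\mu_S(x)$ be the set of labels that are listed with probability greater than $1/2$ when $x$ is inserted into $S$. This menu is a deterministic function of $S$.

\begin{theorem}\label{thm:list}
These menus have size $2q^2$. For every $S\in\Z^n$ and $h\in\H$, the set
\[
B=\{i\in[n]:h(x_i)=y_i\notin\mu_{S_{-i}}(x_i)\}
\]
has at most $7d$ elements.
\end{theorem}

\begin{proof}
Every list has at most $q^2$ labels, so at most $2q^2$ labels are listed with probability above $1/2$.

There are $\binom{n+d-1}{d}\le(e(q+1))^d$ experts, and $p_t(y_t)<1/q^2$ at every miss. Suppose that in some run an expert is right on $k$ missed examples. Lemma~\ref{lem:weights} gives
\[
k\log(q+1)\le d\log(e(q+1))+q\cdot\frac n{q^2}=d\log(q+1)+2d.
\]
Since $\log(q+1)>2$, we get $k\le2d$.

Now assume $B\ne\emptyset$, and run Algorithm~\ref{alg:list} on $S$ in a uniformly random order. Generate this order by drawing an infinite sequence of i.i.d.\ uniform indices from $[n]$ and sorting $[n]$ by first appearance. Let $j_1,\dots,j_d$ be the first $d$ draws that land in $B$, repetitions included. As $B$ is a fixed set, they are i.i.d.\ uniform on $B$. Every other index in $B$ comes after all of them in the order.

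Let $U$ be the multiset of the rounds of $z_{j_1},\dots,z_{j_d}$. The experts' randomness is independent of the draws, and a shuffled i.i.d.\ sample is i.i.d. So $f_U$ is distributed as the output of $\A$ on $d$ independent examples from the uniform distribution on $(z_i)_{i\in B}$. This distribution is realized by $h$.

Every $i\in B$ falls under at least one of four cases.
\begin{enumerate}
\item $i\in\{j_1,\dots,j_d\}$. There are at most $d$ such indices.
\item $f_U(x_i)\ne y_i$. By \eqref{eq:weak}, the expected number of these is at most $|B|/(9e)\le|B|/14$.
\item $z_i$ is not missed. By $(*)$ and the definition of $B$, the expected number of these is at most $|B|/2$.
\item $z_i$ is missed and expert $U$ is right on it. There are at most $2d$ such indices.
\end{enumerate}
Taking expectations gives $|B|\le3d+|B|/14+|B|/2$, that is, $|B|\le7d$.
\end{proof}

\subsection{Learning a classifier from the list}\label{sec:classifier}

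Fix a menu $\mu$ of size $K\ge1$ and an integer $\ell\ge1$. In this subsection let
\[
n=\ell d_N,\qquad\lambda=\log(e\ell K^2),\qquad D=\tfrac32\lambda d_N,\qquad\beta=\lambda/\sqrt\ell.
\]
Given $x_1,\dots,x_n$, a \emph{cube} is a set $I\subseteq[n]$ together with a two-element set $E_i\subseteq\mu(x_i)$ for each $i\in I$. A class $V\subseteq\H$ \emph{shatters} the cube if every element of $\prod_{i\in I}E_i$ equals $(h(x_i))_{i\in I}$ for some $h\in V$. In particular, $V$ shatters the empty cube if and only if $V\ne\emptyset$. Let $c(V)$ be the number of cubes that $V$ shatters, and let $V^{t,a}=\{h\in V:h(x_t)=a\}$.

\begin{algo}[Online prediction from a menu]\label{alg:cubes}
There is one expert for each $J\subseteq[n]$ with $|J|\le D$. In round $t$:
\begin{enumerate}
\item Expert $J$ forms $V=\{h\in\H:h(x_j)=y_j\text{ for all }j\in J,\ j<t\}$. It votes for the label $a\in\mu(x_t)$ that maximizes $c(V^{t,a})$, with ties broken by a fixed order on $\Y$. It abstains if $\mu(x_t)=\emptyset$.
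\item Draw an expert in proportion to its weight. Output its vote, or a default label if it abstains.
\item Promote at rate $\beta$.
\end{enumerate}
\end{algo}

For $S\in\Z^{n-1}$, let $g_{\mu,S}(x)$ be the result of inserting $x$ into $S$. We use the same random order and random seed for all $x$, so $g_{\mu,S}$ is a random element of $\Y^\X$.

\begin{theorem}\label{thm:classifier}
For every $S\in\Z^n$ and $h\in\H$,
\[
\sum_{i=1}^n\P\bigl(g_{\mu,S_{-i}}(x_i)=y_i\bigr)\ \ge\ \bigl|\{i:h(x_i)=y_i\in\mu(x_i)\}\bigr|-4\beta n.
\]
\end{theorem}

\begin{proof}
Fix any ordering of $S$, and let $G$ be the set of rounds $t$ with $h(x_t)=y_t\in\mu(x_t)$. By $(*)$, it suffices to show that $\sum_tp_t(y_t)\ge|G|-4\beta n$.

A shattered cube consists of at most $d_N$ pairs $(i,E_i)$, out of at most $nK^2$ possible pairs. Hence $c(\H)\le(e\ell K^2)^{d_N}\le2^D$. Also, for distinct $a,b\in\mu(x_t)$,
\begin{equation}\label{eq:split}
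c(V)\ge c(V^{t,a})+c(V^{t,b}).
\end{equation}
Indeed, a cube shattered by either class on the right does not use $t$ and is shattered by $V$. If it is shattered by both, then $V$ also shatters its extension by the pair $(t,\{a,b\})$.

Build a set $J$ by scanning the rounds in order. Add $t$ whenever $t\in G$ and the vote $a$ determined by $J\cap[t-1]$ differs from $y_t$. Such an addition replaces $V$ by $V^{t,y_t}$. Since $c(V^{t,y_t})\le c(V^{t,a})$, inequality \eqref{eq:split} gives $c(V^{t,y_t})\le c(V)/2$. Throughout, $h\in V$ and so $c(V)\ge1$. Therefore $|J|\le D$, and $J$ is an expert that is right in $k\ge|G|-D$ rounds.

The number of experts satisfies
\[
N\le\sum_{J\subseteq[n]}\ell^{D-|J|}=\ell^D(1+1/\ell)^n\le\ell^De^{d_N}\le e^{\lambda D}.
\]
Lemma~\ref{lem:weights}, together with $\log(1+\beta)\ge\beta-\beta^2/2$ and $k\le n$, now gives
\[
\sum_tp_t(y_t)\ \ge\ k-\frac{\beta n}2-\frac{\log N}\beta\ \ge\ |G|-D-\frac{\beta n}2-\frac{\lambda D}\beta.
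\]
The claim follows because $D\le\frac32\beta n$ and $\lambda D/\beta=\frac32\beta n$.
\end{proof}

\subsection{Algorithm and proof of upper bound}\label{sec:upper}

Let $\alpha=\eps/7$, $q=\lceil7/\alpha\rceil$ and $K=2q^2$. Let $\ell=\lceil C\log^2(1/\alpha)/\alpha^2\rceil$ for a large universal constant $C$. Then $\log(e\ell K^2)=O(\log C+\log(1/\alpha))$, so for $C$ large enough
\[
7/q\le\alpha\qquad\text{and}\qquad4\beta=4\log(e\ell K^2)/\sqrt\ell\le\alpha.
\]
The \emph{base learner} $\B$ takes $m=(qd-1)+(\ell d_N-1)$ examples and splits them into blocks $S_1,S_2$ of these two lengths. It computes $\mu=\mu_{S_1}$ and outputs $g_{\mu,S_2}$.

\begin{proposition}\label{prop:base}
Let $(S_1,S_2,(X,Y))$ be an exchangeable sequence of $m+1$ examples, and let $g=\B(S_1,S_2)$ be computed with independent randomness. Then for every $h\in\H$,
\[
\P(g(X)\ne Y)\le\P(h(X)\ne Y)+2\alpha.
\]
\end{proposition}
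\begin{proof}
The sequence $(S_1,(X,Y))$ is exchangeable, so Theorem~\ref{thm:list} gives $\P(h(X)=Y\notin\mu(X))\le7d/(qd)\le\alpha$. Given $S_1$, the menu is fixed and $(S_2,(X,Y))$ is exchangeable. So Theorem~\ref{thm:classifier} gives
\[
\P(g(X)=Y)\ge\P(h(X)=Y\in\mu(X))-\alpha\ge\P(h(X)=Y)-2\alpha.\qedhere
\]
\end{proof}

It remains to amplify the confidence. Let $T=\lceil4\alpha^{-2}\log(16/(\alpha^2\delta))\rceil$.

\begin{algo}[Agnostic learner]
Take examples $Z_1,\dots,Z_{m+T}$ and a validation set of $T$ more. Discard any others.
\begin{enumerate}
\item For each $m<t\le m+T$, with fresh randomness, draw $m$ of the examples $Z_1,\dots,Z_{t-1}$ one by one, uniformly and without replacement. Run $\B$ on them to obtain $g_t$.
\item Output a $g_t$ with the fewest errors on the validation set.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
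Let the examples be i.i.d.\ from $P$, and fix $h\in\H$ with $\er_P(h)\le\inf_{h'\in\H}\er_P(h')+\alpha$. For $m<t\le m+T$, write $Z_t=(X_t,Y_t)$ and put
\[
\xi_t=\mathbf 1\{g_t(X_t)\ne Y_t\}-\mathbf 1\{h(X_t)\ne Y_t\}.
\]

\emph{Forward in time.} Given $Z_1,\dots,Z_{t-1}$ and the randomness used for $g_{m+1},\dots,g_t$, the mean of $\xi_t$ is $\er_P(g_t)-\er_P(h)$.

\emph{Backward in time.} Given all the examples, the variables $\xi_u$ are independent. For $u>t$, the conditional law of $\xi_u$ does not change when $Z_1,\dots,Z_t$ are permuted, because $g_u$ is trained on a uniformly random subsample. So after conditioning on $(\xi_u)_{u>t}$, the sequence $Z_1,\dots,Z_t$ is still exchangeable, and it is still independent of the randomness used for $g_t$. The training sample of $g_t$ followed by $Z_t$ is then exchangeable too. Proposition~\ref{prop:base} gives $\E[\xi_t\mid(\xi_u)_{u>t}]\le2\alpha$.

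Apply the Azuma--Hoeffding inequality once in each direction. Except with probability $2e^{-T\alpha^2/2}$,
\[
\frac1T\sum_t\bigl(\er_P(g_t)-\er_P(h)\bigr)\le\frac1T\sum_t\xi_t+\alpha\le4\alpha.
\]
By the same inequality, except with probability $2Te^{-T\alpha^2/2}$, every validation error rate is within $\alpha$ of the true error. When both events hold, the output has error at most $\er_P(h)+6\alpha\le\inf_{h'\in\H}\er_P(h')+\eps$.

Since $2T+2\le4T\le16\alpha^{-2}e^{T\alpha^2/4}$, the failure probability is at most $16\alpha^{-2}e^{-T\alpha^2/4}\le\delta$. The number of examples used is
\[
m+2T\le qd+\ell d_N+2T=O\left(\frac d\eps+\frac{d_N\log^2(1/\eps)+\log(1/\delta)}{\eps^2}\right).\qedhere
\]
\end{proof}

\appendix
\section{Lower bound}\label{sec:lb}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Write $M=\M(\eps,\delta)$. For the first term we quote the same classical result as \cite{CEH25}, which is the binary lower bound applied to a Natarajan-shattered set \cite{DSBS15}. There is a universal $c_0>0$ such that
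\begin{equation}\label{eq:natlb}
M\ge c_0\,\frac{d_N+\log(1/\delta)}{\eps^2}\qquad\text{whenever }d_N\ge1\text{ and }\eps,\delta\le c_0.
\end{equation}

For the second term, let $\eps,\delta\le1/100$. We turn an agnostic learner that uses $M$ examples into a weak learner that uses $1+\lfloor10^4\eps M\rfloor$ examples from a realizable $Q$. Let $z_0$ be the first example, and let $P$ be the mixture that gives weight $100\eps$ to $Q$ and the remaining weight to the point $z_0$. Almost surely $P$ is realizable. Indeed, choose $h_j\in\H$ with $\er_Q(h_j)\le2^{-j}$. By the Borel--Cantelli lemma, almost surely all but finitely many $h_j$ are right on $z_0$, and then $\er_P(h_j)\to0$.

Simulate $M$ draws from $P$, each by taking a fresh example from $Q$ with probability $100\eps$ and a copy of $z_0$ otherwise. Run the agnostic learner on them. With an unlimited supply of examples, its output $g$ would satisfy $100\eps\,\er_Q(g)\le\er_P(g)\le\eps$ with probability at least $1-\delta$. By Markov's inequality, the actual supply runs out with probability at most $1/100$, and in that case we output an arbitrary classifier. The expected error under $Q$ is thus at most $1/100+\delta+1/100<1/(9e)$.

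By the definition of $d$, we get $d\le1+10^4\eps M$. Inequality \eqref{eq:natlb} gives $1\le\eps M/c_0$, so $M=\Omega(d/\eps)$. Averaging this bound with \eqref{eq:natlb} completes the proof.
\end{proof}

\end{document}
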